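# Scenario Approximations of Chance Semidefinite Constraints: A Proof by Volume

Claude

*Autonomous unpublished manuscript*

**Summary.** Nemirovski and Shapiro showed that a moderate number of amplified scenarios makes *every* solution of a sampled Linear Matrix Inequality safe, even at a very small risk level. We give a short proof, with explicit constants, based on Fubini's theorem and Markov's inequality. It needs no net, no exponential bound on the norms of the scenarios and no Vapnik–Chervonenkis theory. The original proof loses a factor 0.9 in the level of perturbations, which the printed statement omits. Our proof allows any factor less than 1, and loses nothing for normal distributions or the uniform distribution on a cube. A separate counterexample shows that in general the factor cannot be removed.

**Key words:** Chance constraints, scenario approximation, linear matrix inequalities, concentration, PAC-Bayesian bounds.

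## 1 Introduction

Consider the randomly perturbed Linear Matrix Inequality (LMI)

$$A_\xi(x):=\sum_{i=1}^d \xi_iA_i(x)\preceq A_0(x),\qquad x\in X\subset\mathbb R^n, \tag{1}$$

where the $A_i(x)$ are symmetric $m\times m$ matrices affine in $x$, and $\xi$ has distribution $\mathbf P$. At perturbation level $\sigma>0$, its chance constrained version has the feasible set

$$X_\varepsilon(\sigma)=\big\{x\in X:\ \mathrm{Prob}\{\sigma A_\xi(x)\preceq A_0(x)\}\ge1-\varepsilon\big\}.$$

We write $X_\varepsilon=X_\varepsilon(1)$. This set is usually intractable, so one draws independent scenarios $\eta^1,\dots,\eta^N$ and works with

$$X(\eta[N])=\{x\in X:\ A_{\eta^j}(x)\preceq A_0(x),\ j=1,\dots,N\}.$$

For scenarios drawn from $\mathbf P$, general guarantees such as [1] need at least of order $1/\varepsilon$ of them. Nemirovski and Shapiro [8] instead take a distribution which majorizes $\mathbf P$ and has a concentration property, and amplify it by a factor $s=O(\sqrt{\ln(1/\varepsilon)})$. Their Theorem 5 deals with a point $x$ fixed in advance. Their hardest result, Theorem 11, deals with all $x$ at once. It asserts that $X(\eta[N])\subset X_\varepsilon$ with probability at least $1-\delta$ when

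$$N=\Big\lceil\frac{\kappa}{1-\widehat\theta}\big(\ln(1/\delta)+\kappa m^2d\ln(Csd)\big)\Big\rceil. \tag{2}$$

Here $\kappa$ is an absolute constant, and $C$ depends only on the parameters $\widehat\theta,a,b,c$ introduced in Section 3. Our goal is a simple proof of this theorem.

**A necessary correction.** The Appendix of [8] bounds the probability that $\xi$ lies outside $B_x=\{u:0.9A_u(x)\preceq A_0(x)\}$, and drops the factor 0.9 in its last step. What it establishes is therefore $X(\eta[N])\subset X_\varepsilon(0.9)$. We do not prove the printed statement in general, because it is false (Proposition 1). With the sample size (2), we prove:

- the inclusion established in [8];
- the exact inclusion $X(\eta[N])\subset X_\varepsilon$, under the same hypotheses, with amplification $s+1/d$;
- the exact inclusion with amplification $s$, when the sampling density does not increase along rays from the origin.

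**Earlier work.** There are two usual routes to such uniform guarantees. The first is discretization. The proof in [8] derives a subgaussian bound for the norm of a scenario, builds a net of matrix tuples, and passes to the net and back through the thresholds 0.9, 1 and 1.1. Related results for constraints with a margin use grids [6], or covering numbers and Rademacher averages [5]. The second route is combinatorial. The VC dimension of an uncertain LMI is bounded in [2], and this can be combined with [8, Theorem 5]. It gives a different sample size, and rests on the VC theorem and on counting sign patterns of polynomials.

We use a volume argument. If one unsafe tuple of matrices passes the sample, then a whole ball of unsafe tuples passes a relaxed test, whereas the expected volume of such tuples is exponentially small. This way of reasoning comes from PAC-Bayesian learning theory; see Shawe-Taylor and Williamson [10], McAllester [7], and Herbrich and Graepel [4]. Our contribution to the proof is to apply it to (1) with a relaxation proportional to the norm of the scenario, so that large scenarios need no separate treatment.

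Section 2 treats a fixed decision and Section 3 treats all decisions. Together they contain the entire proof. The Appendix serves only to justify the correction.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|u\|_1=\sum_i|u_i|$. If $\zeta\sim\bar{\mathbf F}$, then $\bar{\mathbf F}^{(r)}$ is the distribution of $r\zeta$. Symmetry is about the origin.

## 2 The Analysis problem

### 2.1 Majorization and concentration

Both definitions are from [8].

**Definition 1.** A distribution $\bar{\mathbf F}$ on $\mathbb R^d$ *majorizes* $\mathbf P$ if $\mathbb E_{\mathbf P}f\le\mathbb E_{\bar{\mathbf F}}f$ for all convex lower semicontinuous $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ for which the expectations are defined.

**Definition 2.** Let $\bar\theta\in[\frac12,1)$, and let $\psi(\theta,\gamma)$ be convex, nondecreasing and nonconstant in $\gamma\ge1$. We write $\bar{\mathbf F}\in\mathcal C(\bar\theta,\psi)$ if each closed convex set $Q$ with $\bar{\mathbf F}(Q)\ge\theta>\bar\theta$ satisfies

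$$\bar{\mathbf F}(\mathbb R^d\setminus\gamma Q)\le e^{-\psi(\theta,\gamma)},\qquad\gamma\ge1. \tag{3}$$

### 2.2 The bound for a single convex set

For completeness we prove [8, Theorem 5]. The argument is that of [8], condensed.

**Theorem 1.** *Let $\bar{\mathbf F}\in\mathcal C(\bar\theta,\psi)$ be symmetric and majorize $\mathbf P$. If $Q$ is closed and convex, $\bar{\mathbf F}(Q)\ge\theta>\bar\theta$ and $s>1$, then*

$$\mathbf P(\mathbb R^d\setminus sQ)\le \mathrm{Err}(s,\theta):=\inf_{1\le\beta<s}\frac1{s-\beta}\int_\beta^\infty e^{-\psi(\theta,\gamma)}\,d\gamma .$$

*Proof.* The sets $Q$ and $-Q$ have $\bar{\mathbf F}$-mass above $1/2$, so they meet, and $0\in Q$. Hence $p(u)=\inf\{t>0:u\in tQ\}$ is convex and lower semicontinuous, with $\{p\le\gamma\}=\gamma Q$ for $\gamma>0$. For $1\le\beta<s$,

$$(s-\beta)\,\mathbf P\{p>s\}\le\mathbb E_{\mathbf P}(p-\beta)_+\le\mathbb E_{\bar{\mathbf F}}(p-\beta)_+=\int_\beta^\infty\bar{\mathbf F}\{p>\gamma\}\,d\gamma .$$

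Now apply (3). ∎

Only the set $Q$ itself was used in (3). For symmetric $Q$, concentration on symmetric sets therefore suffices.

## 3 The Synthesis problem

### 3.1 Main result

We keep the assumptions of [8].

> **A.I.** $X$ is convex and compact. For all $x\in X$, $A_0(x)\succ0$ and $\pm A_i(x)\preceq A_0(x)$, $i=1,\dots,d$.
>
> **A.II.** $\mathbf P$ has zero mean and is majorized by a symmetric $\bar{\mathbf F}\in\mathcal C(\bar\theta,\psi)$. For some $\widehat\theta\in(\bar\theta,1)$, $a\in\mathbb R$ and $b,c>0$,
> $$\psi(\widehat\theta,\gamma)\ge a+b\gamma^2/2\quad(\gamma\ge1),\qquad \mathbb E_{\bar{\mathbf F}}\|\zeta\|^2\le c^2d .$$

Let $D=dm(m+1)/2$ be the dimension of the space of $d$-tuples of symmetric $m\times m$ matrices.

**Theorem 2.** *Assume* **A.I–II**. *Let $\varepsilon,\delta\in(0,1/2)$, and let $s>1$ satisfy $\mathrm{Err}(s,\widehat\theta)\le\varepsilon$. Given $\sigma,h>0$, put $r=(1+h)\sigma s$ and draw*

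$$N\ge\frac{2}{1-\widehat\theta}\left[\ln\frac1\delta+D\ln\Big(1+\frac{4crd}{h(1-\widehat\theta)}\Big)\right] \tag{4}$$

*scenarios from $\bar{\mathbf F}^{(r)}$. Then $X(\eta[N])\subset X_\varepsilon(\sigma)$ with probability at least $1-\delta$.*

The proof rests on one lemma, valid for every distribution. For a tuple $A=(A_1,\dots,A_d)$ and $u\in\mathbb R^d$, set

$$\ell(A,u)=\lambda_{\max}\Big(\sum_iu_iA_i\Big),\qquad \mathcal A=\{A:\ \|A_i\|\le1,\ i=1,\dots,d\}.$$

Since $\lambda_{\max}$ is 1-Lipschitz in the spectral norm,

$$B\in A+\tau\mathcal A\quad\Rightarrow\quad|\ell(B,u)-\ell(A,u)|\le\tau\|u\|_1. \tag{5}$$

**Lemma 1.** *Let $\eta,\eta^1,\dots,\eta^N$ be independent and identically distributed in $\mathbb R^d$, and let $\tau>0$, $\alpha\in(0,1)$. With probability at least $1-(1+1/\tau)^De^{-\alpha N}$, every $A\in\mathcal A$ with $\max_j\ell(A,\eta^j)\le1$ satisfies*

$$\mathrm{Prob}_\eta\{\ell(A,\eta)>1+2\tau\|\eta\|_1\}\le\alpha. \tag{6}$$

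*Proof.* Say that $u$ *rejects* a tuple $B$ if $\ell(B,u)>1+\tau\|u\|_1$. Let $W$ be the random set of those $B\in(1+\tau)\mathcal A$ which $\eta$ rejects with probability above $\alpha$, but which no $\eta^j$ rejects. A fixed $B$ belongs to $W$ with probability at most $(1-\alpha)^N$. By Fubini's theorem,

$$\mathbb E\,\mathrm{vol}(W)\le e^{-\alpha N}(1+\tau)^D\,\mathrm{vol}(\mathcal A).$$

Suppose that some $A\in\mathcal A$ with $\max_j\ell(A,\eta^j)\le1$ violates (6), and let $B\in A+\tau\mathcal A$. By (5), no $\eta^j$ rejects $B$, while $\eta$ rejects $B$ whenever the event in (6) occurs. Thus $A+\tau\mathcal A\subset W$, so $\mathrm{vol}(W)\ge\tau^D\mathrm{vol}(\mathcal A)$. By Markov's inequality, this has probability at most $(1+1/\tau)^De^{-\alpha N}$. ∎

*Proof of Theorem 2.* Take $\alpha=(1-\widehat\theta)/2$ and $\tau=h\alpha/(2crd)$. By (4), the conclusion of Lemma 1 holds with probability at least $1-\delta$. Fix a sample for which it holds, and let $x\in X(\eta[N])$. By **A.I**, the tuple

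$$A=\big(A_0(x)^{-1/2}A_i(x)A_0(x)^{-1/2}\big)_{i=1}^d$$

belongs to $\mathcal A$. The inequality $\ell(A,u)\le1$ is equivalent to $A_u(x)\preceq A_0(x)$, so $A$ satisfies (6). Since $\mathbb E\|\eta\|_1\le(d\,\mathbb E\|\eta\|^2)^{1/2}\le crd$, Markov's inequality gives $\mathrm{Prob}\{2\tau\|\eta\|_1>h\}\le\alpha$. Therefore

$$\mathrm{Prob}_\eta\{\ell(A,\eta)\le1+h\}\ge1-2\alpha. \tag{7}$$

As $r=(1+h)\sigma s$, this says that the closed convex set $Q=\{u:\sigma s\,\ell(A,u)\le1\}$ has $\bar{\mathbf F}(Q)\ge\widehat\theta$. By Theorem 1, the set $sQ=\{u:\sigma A_u(x)\preceq A_0(x)\}$ has $\mathbf P$-mass at least $1-\varepsilon$. ∎

### 3.2 Discussion

We now derive the three statements announced in the Introduction.

**Corollary 1.** *Assume* **A.I–II**, *and let $\varepsilon,\delta,s$ be as in Theorem 2. Let $N$ be given by* (2) *with $\kappa=4$ and $C=(1+36c)/(1-\widehat\theta)$. For scenarios drawn from $\bar{\mathbf F}^{(r)}$, the inclusion $X(\eta[N])\subset X_\varepsilon(\sigma)$ holds with probability at least $1-\delta$ in each of these cases:*

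(i) *$r=s$ and $\sigma=0.9$;*

(ii) *$r=s+1/d$ and $\sigma=1$;*

(iii) *$r=s$ and $\sigma=1$, if $\bar{\mathbf F}$ has a density which does not increase along rays from the origin.*

*Proof.* For (i) and (ii), take $h=1/9$ and $h=1/(sd)$, respectively. The last logarithm in (4) is then at most $2\ln(Csd)$, and $D\le m^2d$.

For (iii), repeat the derivation of (7) with $r=s$, $\alpha=(1-\widehat\theta)/4$, $h=2\alpha/d$ and $\tau=h\alpha/(2csd)$. Here $1+1/\tau\le(Csd)^2$, so (2) suffices. For $Q=\{u:s\,\ell(A,u)\le1\}$ we obtain $\bar{\mathbf F}((1+h)Q)\ge1-2\alpha$. A change of variables in the density gives

$$\bar{\mathbf F}(Q)\ge(1+h)^{-d}\,\bar{\mathbf F}((1+h)Q)\ge(1-dh)(1-2\alpha)\ge\widehat\theta,$$

and Theorem 1 applies. ∎

*Remark 1 (size of the amplification).* Taking $\beta=(s+1)/2$ and using $\int_\beta^\infty e^{-b\gamma^2/2}d\gamma\le e^{-b\beta^2/2}/(b\beta)$, we get

$$\mathrm{Err}(s,\widehat\theta)\le\frac{4\exp\{-a-b(s+1)^2/8\}}{b(s^2-1)}.$$

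If $\mathrm{Err}(s,\widehat\theta)=\varepsilon<1/2$, then either $b(s^2-1)\le4$ or $a+b(s+1)^2/8\le\ln(1/\varepsilon)$. In both cases

$$s\le1+\sqrt{8(|a|+\ln(1/\varepsilon))/b}.$$

These are estimates (33) and (65) of [8], with the numerical constants corrected.

The next proposition shows that the condition in (iii) cannot simply be omitted.

**Proposition 1.** *For every positive integer $K$ there is an instance of* **A.I–II** *with*

$$d=8,\quad\widehat\theta=0.998,\quad a=-4,\quad b=2,\quad c=1,\quad\mathbf P=\bar{\mathbf F},$$

*and an $s\in(1,2)$ with $\varepsilon:=\mathrm{Err}(s,\widehat\theta)\in(0,1/2)$, such that the following holds. For any $N\le Km^2$, a sample from $\bar{\mathbf F}^{(s)}$ gives $X(\eta[N])\not\subset X_\varepsilon$ with probability at least $0.9$.*

The proof is in the Appendix. On these instances, with $\delta=1/4$, the size (2) is at most a fixed multiple of $m^2$. Hence no choice of $\kappa$ and $C$ makes the printed form of [8, Theorem 11] true.

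**Concluding remarks.** Concentration is used only once, in Theorem 1. The passage from one decision to all decisions needs only (5), the dimension $D$ and the first moment of $\|\eta\|_1$. Its price is a margin $h>0$, which can be arbitrarily small and enters the sample size logarithmically.

## Appendix: proof of Proposition 1

Nothing here is needed for Theorem 2 or Corollary 1. We construct LMIs in a fixed number of variables whose behavior can be prescribed at far more than $m^2$ points. We use two published results.

**(F)** *Asymptotic freeness* [3, Theorem 5.2]. Let $U$ be a Haar distributed orthogonal $k\times k$ matrix, and let $V^\circ$ be deterministic, with trace zero and norm bounded in $k$. For any fixed nonempty product in which nonzero powers of $U$ alternate with $V^\circ$, the trace divided by $k$ tends to 0 in probability as $k\to\infty$. (The limit distribution of $V^\circ$ assumed in [3] exists along subsequences, which is enough.)

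**(S)** *Sauer's lemma* [9]. If $1\le\nu\le\nu_0$, a set of more than $(e\nu_0/\nu)^\nu$ binary words of length $\nu_0$ shows all possible patterns on some $\nu$ coordinates.

By a *probe* we mean a function $y(G)=g^T(I-OG)^{-1}f$ of an orthogonal $k\times k$ matrix $G$, where $f,g\in\mathbb R^k$ and $\|O\|<1$.

**Lemma 2.** *For every positive integer $K$ there are $k$ and $\nu=Kk^2$ probes $y_1,\dots,y_\nu$ with the following property. For each $J\subset\{1,\dots,\nu\}$, some orthogonal $G$ has $y_q(G)^2>1$ for $q\in J$ and $y_q(G)^2<1/4$ for $q\notin J$.*

*Proof.* Let $k=2l$ be large and put $\nu_0=20\nu$.

*Step 1: many separated matrices.* An $l\times l$ matrix with independent $N(0,1/(9l))$ entries has norm tending to $2/3$ in probability. For large $l$ it is thus a contraction with probability at least $1/2$. Bounding its density by $(9l/2\pi)^{l^2/2}$ shows that any Frobenius ball of radius $\sqrt{4\rho l}$ has probability at most $(36e\rho)^{l^2/2}$. So there are at least $\frac12(36e\rho)^{-l^2/2}$ contractions at mutual distances at least $\sqrt{4\rho l}$.

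Every such contraction is the upper left block of an orthogonal $k\times k$ matrix. Hence, for a small $\rho=\rho(K)>0$ and all large even $k$, there is a set $\mathcal G$ of $2^{\nu_0}$ orthogonal matrices with $k^{-1}\mathrm{tr}(G^TG')\le1-\rho$ for distinct $G,G'\in\mathcal G$.

*Step 2: a random probe.* Fix $z\in(0,1)$. Choose independently a Haar orthogonal matrix $O/z$, a standard normal vector $g$, and a vector $f$ uniform on the sphere of radius $\sqrt{1-z^2}$. Put $v(G)=(I-OG)^{-1}f$. Given $G,G'$, let $U=OG/z$, $V=G^TG'$ and $\omega=k^{-1}\mathrm{tr}\,V$. Then $U$ is Haar distributed, and

$$v(G)^Tv(G')=f^THf,\qquad H=\sum_{i,j\ge0}z^{i+j}U^{-i}(UV)^j .$$

Substitute $V=\omega I+V^\circ$ and apply (F). Up to an error tending to 0 in probability, $k^{-1}\mathrm{tr}(U^{-i}(UV)^j)$ equals $\omega^j$ if $i=j$, and 0 otherwise. The series converges geometrically, and $\|H\|\le(1-z)^{-2}$. Given $O$, the form $f^THf$ has mean $(1-z^2)k^{-1}\mathrm{tr}\,H$ and variance at most a constant times $\|H\|^2/k$. Consequently

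$$v(G)^Tv(G')-\frac{1-z^2}{1-z^2\omega}\to0\quad\text{in probability}.$$

This holds along any sequence of pairs $G,G'$, and hence uniformly. The fraction is 1 for $G=G'$, and lies between 0 and $(1-z^2)/\rho$ for distinct members of $\mathcal G$. Given $O$ and $f$, the pair $(y(G),y(G'))$ is centered normal, with these inner products as covariances. Taking $z$ close to 1 and then $k$ large therefore makes this pair, for all distinct $G,G'\in\mathcal G$, as close in distribution as we wish to two independent standard normal variables.

Give $G$ the label 1 if $|y(G)|>1$, the label 0 if $|y(G)|<1/2$, and no label otherwise. For a standard normal variable, these labels have probabilities $0.317\ldots$ and $0.382\ldots$. We can thus ensure that each $G$ is labeled with probability at least $0.69$, and that two distinct matrices receive the same label with probability at most $0.26$.

*Step 3: many words.* Draw $\nu_0$ independent probes. A matrix labeled by all of them defines a binary word. The number of distinct words is at least the number of such matrices minus the number of pairs sharing a word. Its expectation is at least $1.38^{\nu_0}-1.04^{\nu_0}$. For large $k$ this exceeds $(20e)^{\nu_0/20}$, since $(20e)^{1/20}<1.23$. Now apply (S). ∎

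**Lemma 3.** *For every positive integer $K$ there are $m$, $M\ge Km^2$ and $u^1,\dots,u^M\in\mathbb R^7_+$ with the following property. For each $J\subset\{1,\dots,M\}$ there is an $m\times m$ pencil $L(u)=\sum_{l=1}^7u_lL_l$, with $0\preceq L_l\preceq I$, such that*

$$\lambda_{\min}(L(u^i))>1\quad(i\in J),\qquad\lambda_{\min}(L(u^i))<1/4\quad(i\notin J).$$

*Proof.* Apply Lemma 2 with $49K$, and let $(O_q,f_q,g_q)$ define the probes. Our $M=\nu^3$ points are indexed by triples $(i,j,q)$. Given $J$, choose orthogonal matrices $G_{ij}$ such that $y_q(G_{ij})^2$ is above 1 for $(i,j,q)\in J$ and below $1/4$ otherwise.

Let $w$ consist of scalars $w_0,w_1$, vectors $v_0,\dots,v_\nu,Y_1,\dots,Y_\nu\in\mathbb R^k$, and vectors $Z_1,\dots,Z_\nu\in\mathbb R^{k+1}$. Its dimension $m$ is at most $7\nu k$, so $M\ge Km^2$. Put

$$v=\sum_{i=1}^\nu v_i,\qquad R_j=v_0-\sum_{i=1}^\nu G_{ij}v_i,\qquad S_q=\big(v-O_qv_0-w_0f_q,\ w_1-g_q^Tv\big).$$

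For large $T$, define a pencil with positive semidefinite coefficients by

$$\begin{aligned}w^TL(u)w={}&u_1w_1^2+\sum_{i=1}^\nu(u_2T^{2i}+u_3T^{-2i})\|v_i\|^2\\&+\sum_{j=1}^\nu\big(u_4T^{2j}\|Y_j\|^2+u_5T^{-2j}\|R_j-Y_j\|^2\big)\\&+\sum_{q=1}^\nu\big(u_6T^{2q}\|Z_q\|^2+u_7T^{-2q}\|S_q-Z_q\|^2\big).\end{aligned}$$

To the triple $(i,j,q)$ assign the point

$$u=(1,\ T^{-1-2i},\ T^{-1+2i},\ T^{1-2j},\ T^{1+2j},\ T^{1-2q},\ T^{1+2q}).$$

At this point, each square other than $w_1^2$ has weight either at least $T$ or at most $2/T$. The squares of weight at least $T$ all vanish exactly when

- $v_{i'}=0$ for $i'\notin\{0,i\}$, $R_j=0$ and $S_q=0$;
- $Y_{j'}=R_{j'}$ for $j'<j$, and $Y_{j'}=0$ for $j'\ge j$;
- $Z_{q'}=S_{q'}$ for $q'<q$, and $Z_{q'}=0$ for $q'\ge q$.

These equations give $v_0=G_{ij}v_i$ and $(I-O_qG_{ij})v_i=w_0f_q$. Their solutions form a line, spanned by a vector $w^*$ with $w_0^*=1$ and $w_1^*=y_q(G_{ij})$. For fixed $\mu>0$ it follows that

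$$\min_{w\ne0}\frac{w^TL(u)w}{w_0^2+\mu\|w\|^2}\ \longrightarrow\ \frac{y_q(G_{ij})^2}{1+\mu\|w^*\|^2}\qquad(T\to\infty).$$

Indeed, $w^*$ gives the upper bound. The lower bound holds because every limit point of normalized minimizers lies on that line.

There are finitely many triples and sets $J$. Choose $\mu$ small and then $T$ large, so that all these minima satisfy the required strict inequalities. In a basis orthonormal for $w_0^2+\mu\|w\|^2$, the minima are smallest eigenvalues. Finally, divide all pencils and multiply all points by one large constant to obtain $L_l\preceq I$. ∎

*Proof of Proposition 1.* Apply Lemma 3 with $2K$, so that $N\le M/2$. Put $p=1/(5M)$. Choose $t>0$ so small that $1/t\ge4+\ln(1/p)$ and $t\|u^i\|_1\le1$ for all $i$. The points $y^i=(1,tu^i)\in\mathbb R^8$ then lie in the simplex $\Delta=\{(1,u):u\ge0,\ \|u\|_1\le1\}$.

*The distribution.* Let $\mathbf P=\bar{\mathbf F}$ spread

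- mass $1/2$ evenly over the 16 vertices of $\Delta$ and $-\Delta$;
- mass $1/2-p$ evenly over the points $\pm y^i/(1-t)$;
- mass $p$ evenly over the points $\pm2y^i$.

It is symmetric and all its atoms have squared norm at most 8, so $c=1$ is admissible.

*Concentration.* Let $Q$ be closed and convex with $\bar{\mathbf F}(Q)>\bar\theta:=0.996$. It contains all 16 vertices, and hence 0 and all $\pm y^i$. Among the points $\pm y^i/(1-t)$, it misses a fraction of at most $0.016<e^{-4}$. Therefore $\bar{\mathbf F}(\mathbb R^8\setminus\gamma Q)$ is at most $p$ for $\gamma\ge3/2$, at most $pe^{-4}$ for $\gamma\ge2-2t$, and zero for $\gamma\ge2$. The increasing function

$$\varphi(\gamma)=\ln(1/p)+4+2(\gamma-2)/t$$

satisfies $\varphi(3/2)\le0$, $\varphi(2-2t)=\ln(1/p)$ and $\varphi(2)=\ln(1/p)+4$. So (3) holds with $\psi(\theta,\gamma)=\max\{\gamma^2-4,\varphi(\gamma)\}$, which gives **A.II** with the stated constants. Set $s=2-t/2$. The choice $\beta=2-t$ shows that

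$$0<\varepsilon=\mathrm{Err}(s,\widehat\theta)\le\frac2t\int_{2-t}^\infty e^{-\varphi(\gamma)}d\gamma=pe^{-2}<p/4 .$$

*An unsafe solution.* Let $X=\mathcal A$, let $A_i(x)$ be the $i$th matrix of the tuple $x$, and let $A_0(x)=I$. Then **A.I** holds. Write $\eta^j=s\zeta^j$. With probability at least $1-Np\ge0.9$, no $\zeta^j$ is one of the points $\pm2y^i$. In that case let $J$ be the set of $i$ for which $y^i/(1-t)$ occurs among the $\zeta^j$, so that $|J|\le M/2$. Take the corresponding pencil $L$ and put $A=(I,-L_1,\dots,-L_7)$. Then

$$\ell(A,(u_0,u))=u_0-\lambda_{\min}(L(u)).$$

This is at most 1 on $\Delta$, at most 0 on the cone generated by $-\Delta$, and less than 1 at $y^i/(1-t)$ for $i\in J$. Hence $x=A/s$ belongs to $X(\eta[N])$.

For $i\notin J$, however, $\ell(A,2y^i)>2-t/2=s$. Thus $x$ violates (1) with probability at least $(M/2)\cdot p/(2M)=p/4>\varepsilon$. ∎
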